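# Recognising Constrained CTL Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rensink's characterisation of CTL witnesses and counterexamples requires the arguments of an operator to be *unconstrained*: every way of labelling states with them must be consistent. This is known to hold for read-once formulas (no proposition occurs twice) built from ¬, ∨ and EU. We determine how hard it is to recognise constrained formula sets, for every selection of the operators EX, EU and EG, with and without the read-once restriction. Over countable models, with deadlocks allowed, adding EX to the known case makes the problem $\Sigma^1_2$-complete for a single read-once formula, and adding EG as well makes it $\Sigma^1_3$-complete. Over finite models, both problems are $\Sigma^0_1$-complete. The decidable read-once fragments are those without EX (linear time) and the one with EX as its only temporal operator (coNEXPTIME-complete). As a consequence, it is undecidable whether the syntactic conditions for evidence capture all evidence for a given formula.

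## 1 Introduction

A model checker is more useful if it can explain its verdict. For CTL, Rensink [12] has proposed to give the explanation one operator at a time, in the form of *evidence*: a fragment of the system, partially labelled with the arguments of the operator, that forces the verdict however it is completed. For each core operator, [12] gives simple syntactic conditions under which a fragment is evidence, and derives the shape of minimal evidence from them.

These conditions treat the arguments as if their truth values could be chosen freely. That is not always the case. For instance, two states with the same successors must agree on $\mathsf{EX}\,p$, so a label on one of them also settles the other. A set of formulas that admits an impossible labelling is called *constrained*. The syntactic conditions are shown to be necessary, and minimal evidence is characterised, under the hypothesis that the arguments are unconstrained [12, Theorem 13 and Corollary 15].

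One criterion for this hypothesis is available: it holds if the only operators are ¬, ∨ and EU and no proposition occurs twice [12, Proposition 12]. It is tempting to expect an extension to the other operators. Formulas without repeated propositions are monotone or antitone in each proposition, and the arguments of each operator can be controlled independently.

This leads to two questions:

1. Can one decide whether a set of CTL formulas is constrained?
2. For which operators does it help that no proposition occurs twice?

After the definitions in Section 2, both questions are answered in Section 3, for countable and for finite models. Sections 4 and 5 treat the decidable and undecidable cases. Sections 6 and 7 discuss related work and conclusions. All proofs are in Appendix A.

## 2 Definitions

We follow the setting of [12]. Formulas are built from propositions using true, ¬, ∨ and the temporal operators EX, EU and EG. We use false, ∧, → and AX as the usual abbreviations, none of which duplicates an argument. Sets of formulas are finite. A formula or set of formulas is *read-once* if no proposition occurs twice in it.

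A *frame* is a directed graph $\langle S,R\rangle$ with $S$ countable. It may contain *deadlocks*, which are states without successors. A path is *maximal* if it is infinite or ends in a deadlock. A *valuation* assigns a set of states to every proposition. The semantics is standard, with $\mathsf{EG}\,\psi$ meaning that $\psi$ holds throughout some maximal path from the current state. We often identify a formula with the set of states where it holds.

**Definition 1 (model, consistency [12]).** Let $F$ be a subformula-closed set. A *model* over $F$ is a tuple $M=\langle S,C,R,L\rangle$, where $\langle S,R\rangle$ is a frame, $C\subseteq S$ is a set of *closed* states, and $L$ is a partial function from $S\times F$ to $\{0,1\}$. A *supermodel* of $M$ extends all four components, without adding transitions from states in $C$. A model is *sound* if $C=S$ and $L$ is total and agrees with the semantics. It is *consistent* if it has a sound supermodel.

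**Definition 2 (constrained formula set).** A set $G\subseteq F$ is *constrained* [12] if some model with $\operatorname{dom}L\subseteq S\times G$ is inconsistent. It is *finitely constrained* if some finite such model is inconsistent.

A statement containing "[finite]" or "[finitely]" stands for two statements, one with and one without the bracketed words.

A valuation *realises* a labelling $L$ if every formula has the truth value that $L$ prescribes, wherever $L$ is defined.

**Proposition 3.** *$G$ is [finitely] constrained iff some [finite] frame has a total labelling $L\colon S\times G\to\{0,1\}$ that no valuation realises.*

**Example 4.** The set $\{p\vee\mathsf{EX}\,q\}$ is unconstrained: make $q$ false everywhere and let $p$ follow the labelling. The set $\{p\wedge\mathsf{EX}\,q\}$ is constrained, since the formula cannot hold in a deadlock.

More generally, let $T$ contain no propositions, let $\chi$ be read-once, and let $r,r'$ be fresh. Consider the read-once formula
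$$(\chi\wedge(r\vee\neg T))\vee(r'\wedge\neg T).\tag{1}$$
It equals $\chi\wedge r$ inside $T$, and $\chi\vee r'$ outside $T$. To give it the truth set $T$, a valuation must therefore make $\chi$ coincide with $T$. Once $\chi$ coincides with $T$, any truth set can be obtained through $r$ and $r'$. Hence (1) is unconstrained iff the equation $\chi=T$ can be solved on every frame. ∎

We write $\Sigma^0_1$ for the recursively enumerable sets. The classes $\Sigma^1_2$ and $\Sigma^1_3$ consist of the sets defined by an arithmetical condition preceded by set quantifiers $\exists\forall$ and $\exists\forall\exists$, respectively. Completeness refers to many-one reductions, which run in polynomial time in the decidable cases.

## 3 The Complexity of Being Constrained

**Theorem 5 (classification).** *For every selection of the operators EX, EU and EG, the problem whether a given formula set is constrained has the complexity shown in Table 1. The same table applies to being finitely constrained, with $\Sigma^1_2$ and $\Sigma^1_3$ replaced by $\Sigma^0_1$. All entries hold with or without the operator true. The read-once lower bounds already hold for single formulas.*

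**Table 1.** Recognising constrained sets over countable models, with deadlocks allowed. The operators ¬ and ∨ are always available.

| Temporal operators | Read-once sets | Arbitrary sets |
|---|---|---|
| none | linear time | $\Sigma^p_2$-complete |
| EU | linear time | $\Sigma^1_2$-complete |
| EG, with or without EU | linear time | $\Sigma^1_3$-complete |
| EX | coNEXPTIME-complete | $\Sigma^1_2$-complete |
| EX and EU | $\Sigma^1_2$-complete | $\Sigma^1_2$-complete |
| EX and EG, with or without EU | $\Sigma^1_3$-complete | $\Sigma^1_3$-complete |

Thus the criterion of [12] lies next to the border of decidability. Over ¬, ∨ and EU, every read-once formula is unconstrained. With EX added, a single read-once formula is as hard to analyse as an arbitrary set over the same operators.

**Note 6 (deadlocks).** CTL is often interpreted over models without deadlocks. The right column of Table 1, and its finite version, remain valid under that restriction. The lower bounds in the left column do use deadlocks. Without deadlocks, the read-once problem takes linear time if EX or EG is absent; we do not settle it when both are present. ∎

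Being unconstrained could conceivably be a needlessly strong hypothesis for the results of [12], to be replaced by a decidable one that is also necessary. We show that there is no such replacement, already for the operator EX.

A *witness* for $(s,\mathsf{EX}\,\psi)$ is a consistent model, labelled only with $\psi$, all of whose sound supermodels satisfy $\mathsf{EX}\,\psi$ at $s$. A *counterexample* is defined likewise, with "violate" for "satisfy". Call $\mathsf{EX}\,\psi$ *exact* if the syntactic conditions of [12] are necessary, that is:

- in every witness, $s$ has a successor labelled 1;
- in every counterexample, $s$ is closed and all its successors are labelled 0.

**Proposition 7 (exactness).** *The set $\{\psi\}$ is unconstrained iff both $\mathsf{EX}\,\psi$ and $\mathsf{EX}\,\neg\psi$ are exact. If $\psi$ can be made true everywhere on every frame, then $\{\psi\}$ is unconstrained iff $\mathsf{EX}\,\psi$ is exact.*

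**Corollary 8.**

1. *The problem whether $\mathsf{EX}\,\psi$ fails to be exact is $\Sigma^1_3$-hard, even for read-once $\psi$.*
2. *Among the read-once formulas over ¬, ∨, EX and EU, some are constrained but not finitely constrained. For those that are finitely constrained, the size of a smallest inconsistent model has no computable bound.*
3. *Some read-once formula over ¬, ∨, EX and EG is constrained iff there is a non-constructible set of natural numbers. If ZFC is consistent, it does not decide whether this formula is constrained.*

## 4 The Decidable Cases

A read-once set is unconstrained iff each of its members is, because the members share no propositions. Without EX, a single frame suffices to test a member.

**Theorem 9 (read-once formulas without EX).** *A read-once formula without EX is unconstrained iff every labelling of the two-state cycle can be realised. This can be checked in linear time.*

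If EX is the only temporal operator, each proposition of a read-once formula is inspected at one fixed distance from the current state. A valuation can then be chosen one distance at a time.

**Theorem 10 (read-once formulas with only EX).** *A read-once formula without EU and EG is constrained iff it is finitely constrained. Deciding this is coNEXPTIME-complete.*

## 5 The Undecidable Cases

A reduction to our problem cannot assume anything about the frame. For a negative instance it must supply a valuation on *every* frame, including frames in which many malformed copies of the intended structure overlap. We first deal with this difficulty in a more convenient language.

A *structure* is a non-empty countable set with finitely many named unary and binary relations. *Modal formulas* are built from true, unary relation symbols and propositions, using ¬, ∨ and a diamond $\langle a\rangle$ for each binary symbol $a$. We write $[a]$ for $\neg\langle a\rangle\neg$. A valuation interprets only the propositions.

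**Definition 11 (specification, obstacle).** A *local specification* is a modal formula, required to hold at every element. A *global specification* is a Boolean combination of statements $\mathsf{some}(\psi)$, which say that the modal formula $\psi$ holds at some element. Either kind may come with a *termination condition* $(e,b)$, which forbids infinite $e$-paths inside the proposition $b$. An *obstacle* is a structure on which no valuation meets the specification.

Global specifications are easy to program with, whereas our problem only offers local ones. The following result bridges the gap. Its proof uses one valuation to expose all malformed copies at once, after which the remaining copies are disjoint.

**Proposition 12 (isolation).** *From a global specification one can compute a local specification that has a [finite] obstacle iff the global one does. It has a termination condition only if the global one has.*

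**Proposition 13 (obstacles).** *For local specifications without a termination condition, the existence of a finite obstacle is $\Sigma^0_1$-hard, and the existence of an obstacle is $\Sigma^1_2$-hard. With a termination condition, the latter is $\Sigma^1_3$-hard.*

The next step prepares for the read-once restriction. A subformula delivers only one bit per state, so it cannot report both a proposition and its values at the successors. On a bipartite graph, however, it can report the first on one side and the second on the other.

**Definition 14 (system, board).** A *system* consists of finite sets of colours $K=K_0\uplus K_1$ and variables $P=P_0\uplus P_1$, and a propositional formula $\Gamma_k$ over $P$ for each $k\in K$. It may also have a *progress clause* $C_\infty$, which is a non-tautological disjunction of literals over $P$.

A *board* is a countable $K$-coloured directed graph in which every edge joins opposite sides, where *side* $i$ consists of the vertices with colours in $K_i$. An *assignment* gives each $p\in P_i$ a subset of side $i$. Let $p^*$ consist of this subset and all vertices with a successor in it. The assignment is a *solution* if, reading each $p$ as $p^*$:

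- every vertex of colour $k$ satisfies $\Gamma_k$;
- if there is a progress clause, every infinite path contains a vertex that satisfies it.

**Proposition 15.** *From a local specification one can compute a system that has an unsolvable [finite] board iff the specification has a [finite] obstacle. It has a progress clause only if the specification has a termination condition.*

Systems can be expressed in CTL in two ways.

**Theorem 16 (one operator suffices).** *Let $o$ be EX, EU or EG. Given a system, without a progress clause unless $o$ is EG, one can compute a formula set over ¬, ∨ and $o$ that is [finitely] constrained iff the system has an unsolvable [finite] board.*

**Theorem 17 (one occurrence suffices).** *Let $o$ be EU or EG. Given a system, without a progress clause unless $o$ is EG, one can compute a read-once formula over ¬, ∨, EX and $o$ that is [finitely] constrained iff the system has an unsolvable [finite] board. This formula can be made false everywhere on every frame.*

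Theorem 17 moves the repetitions from the formula into the frame. Every literal receives its own proposition, and every clause is checked at its own test states. We construct a formula $\chi$ that holds at a test state if its clause is satisfied, and at a vertex of the board if two complementary literals are both claimed there. Example 4 then forces $\chi$ to hold exactly at the test states.

## 6 Related work

Constrained sets were introduced in [12], which does not consider the decision problem. The closest result is Pawlowski's recent proof that unification in the modal logic K is undecidable [11]. His formulas $\Phi$ either have a unifier, or fail at a fixed state of a countable frame under all valuations. Considering $\{r\wedge\Phi\}$, his proof therefore also shows that being constrained is undecidable for EX-formulas with a repeated proposition. That reduction starts from the word problem for monoids, and its frames may have to be infinite. Our contribution consists of the exact complexities, the finite case, the fragments without EX, and the read-once classification. His proof also has to coordinate overlapping copies of a structure, and does so with quasi-kernels. Our valuations need not be definable by formulas, which permits the colouring argument of Proposition 12.

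Asking whether every structure can be expanded to meet a specification is a special case of model-conservativity in description logics. That problem is undecidable for ALC [9], even when one of the two ontologies is empty [7]. It allows the expansion to add binary relations, whereas our problem allows only propositions.

Satisfiability of CTL with universally quantified propositions is undecidable over infinite structures [4] and over finite ones [8]. There, all valuations are evaluated at one designated state. In our problem, the state at which a labelling fails may depend on the valuation. Being unconstrained is also a surjectivity property, reminiscent of the undecidable surjectivity problem for two-dimensional cellular automata [6], where the underlying graph is fixed.

Several of our tools are borrowed. The use of quantification over valuations to simulate second-order logic goes back to Thomason [14]. An element linked to and from all others is the spy point of Blackburn and Seligman [1]. Replacing propositions by proposition-free formulas that detect chains ending in a deadlock is a standard device; see [3] and [11].

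## 7 Conclusion and future work

The two questions of the introduction have the following answers.

1. *Can one decide whether a set of CTL formulas is constrained?* No. Any one of EX, EU and EG makes the problem undecidable, also over finite models. With all three, it is $\Sigma^1_3$-complete over countable models.
2. *For which operators does it help that no proposition occurs twice?* With deadlocks allowed, the restriction gives decidability precisely when EX is absent or is the only temporal operator. In all other cases it leaves the complexity unchanged.

Two directions remain open.

**Models without deadlocks.** Note 6 leaves open the read-once problem for formulas that contain both EX and EG.

**Simulation.** In [12] it is suggested to replace supermodels by a simulation-like relation. Our undecidability proofs depend on a path returning to the very state where it started, which such a relation would not preserve. It would be interesting to determine the counterpart of Table 1 in that setting.

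## A Proofs of the Main Results

The results of Section 3 are proved last, since Theorem 5 depends on those of Sections 4 and 5.

### Frames and parameters

**Proof of Proposition 3.** If $L$ is unrealisable on $\langle S,R\rangle$, then $\langle S,S,R,L\rangle$ is inconsistent. Indeed, a sound supermodel has no further transitions from $S$, so its valuation, restricted to $S$, would realise $L$. Conversely, take an inconsistent model and extend its labelling arbitrarily to $S\times G$. A valuation realising the extension would give a sound supermodel on the same frame. ∎

The read-once lower bounds are easier to present if certain propositions, called *parameters*, may be repeated. For a finite set $Q$ of parameters, a *$Q$-frame* is a frame together with a valuation of $Q$. A *padding* of it adds finitely many new states, in which all parameters are false, and any set of transitions that end in new states.

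**Lemma 18 (removing parameters).** *Let $T$ be a formula over $Q$, and let $\chi$ be a formula in which every proposition outside $Q$ occurs at most once. Call a $Q$-frame solvable if its valuation extends to one under which $\chi$ and $T$ coincide. One can compute in polynomial time a read-once formula $\varphi$ over ¬, ∨, EX and the temporal operators of $\chi$ and $T$, such that:*

1. *if every [finite] $Q$-frame is solvable, then $\{\varphi\}$ is not [finitely] constrained;*
2. *if some [finite] $Q$-frame has no solvable padding, then $\{\varphi\}$ is [finitely] constrained.*

*Proof.* Let $Q=\{q_1,\dots,q_m\}$. The formula $h_j=\mathsf{EX}^j\,\mathrm{true}\wedge\neg\mathsf{EX}^{j+1}\,\mathrm{true}$ says that a longest path has exactly $j$ transitions. In formula (1), replace every $q_j$ by $\mathsf{EX}\,h_j\wedge\mathsf{EX}\,h_{m+1}$. Then replace every occurrence of true by
$$\tau=\mathsf{AX}\,y\vee\mathsf{EX}\,\mathsf{AX}\,y',$$
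with fresh $y,y'$ each time. The result is $\varphi$.

For Clause 1, take any labelled frame. Make all $y,y'$ true everywhere, so that every copy of $\tau$ is true everywhere. The replacements of the $q_j$ now define a $Q$-frame. Solve it, and let $r$ and $r'$ follow the labelling.

For Clause 2, take the given $Q$-frame and add a chain $d_{m+1}\to\dots\to d_0$. Also add transitions

- to $d_0$ from every other state;
- to $d_{m+1}$ from every old state;
- to $d_j$ from every old state satisfying $q_j$.

Every state is a deadlock or has a deadlock successor, so $\tau$ is true everywhere under every valuation. Every old state starts a path with $m+2$ transitions. Hence, for $j\le m+1$, the formula $h_j$ holds exactly at $d_j$, and $\mathsf{EX}\,h_{m+1}$ holds exactly at the old states. The replacements of the $q_j$ therefore define a padding of the given $Q$-frame.

Label $\varphi$ with 1 on the truth set of $T$ in this padding, and with 0 elsewhere. As in Example 4, a valuation realising this labelling would solve the padding. ∎

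### The decidable cases

**Proof of Theorem 9.** Let $D$ be the state set of the two-state cycle. A *value* of $\varphi$ is a subset of $D$ that is its truth set under some valuation. We prove two claims by induction on $\varphi$.

- (a) If $\varphi$ has a singleton value, then $\{\varphi\}$ is unconstrained.
- (b) If $\varphi$ has a value other than $D$, it can be made false everywhere on every frame. If it has a non-empty value, it can be made true everywhere on every frame.

Given (a), only the values $\emptyset$ and $D$ need attention in (b). The cases of propositions, true and ¬ are immediate. In the binary cases, the two arguments can be controlled independently.

- Let $\varphi=\psi_1\vee\psi_2$. If the value is a singleton, one argument has a singleton value and the other has a value different from $D$. The first is unconstrained and the second can be made false, which proves (a). The value $\emptyset$ requires both arguments to have value $\emptyset$, and $D$ requires one to have a non-empty value. This proves (b).
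- Let $\varphi=\mathsf E[\psi_1\,\mathsf U\,\psi_2]$. If the value is $\{s\}$, then $\psi_2$ has value $\{s\}$ and $\psi_1$ fails at the other state. So $\psi_2$ is unconstrained, and $\psi_1$ can be made false everywhere, which makes $\varphi$ coincide with $\psi_2$. This proves (a). The value $\emptyset$ requires the same value of $\psi_2$, and $D$ requires a non-empty one. If $\psi_2$ is constant on a frame, then $\varphi$ is the same constant, which proves (b).
- Let $\varphi=\mathsf{EG}\,\psi$. Its value is $D$ if that of $\psi$ is $D$, and $\emptyset$ otherwise, so (a) is vacuous. Every state starts a maximal path, so EG preserves constants on every frame. This proves (b).

The equivalence follows from (a). The set of values of a read-once formula is determined by the sets of values of its arguments, and can be computed from them in constant time. ∎

**Proof of Theorem 10.** *Upper bound.* Let $\Phi_0=\{\varphi\}$. Let $\Phi_{j+1}$ consist of the arguments of the outermost occurrences of EX in members of $\Phi_j$. Let $P_j$ consist of the propositions that occur in members of $\Phi_j$ outside every EX. The sets $P_j$ are pairwise disjoint, because $\varphi$ is read-once. Let $d$ be least with $\Phi_d=\emptyset$.

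For $U\subseteq\Phi_{j+1}$ and $V\subseteq P_j$, let $f_j(U,V)$ be the set of members of $\Phi_j$ that are true when $U$ lists the $\psi\in\Phi_{j+1}$ with $\mathsf{EX}\,\psi$ true and $V$ lists the true propositions of $P_j$. A *certificate* consists of families $\mathcal X_j$ of subsets of $\Phi_j$, for $1\le j\le d$, such that:

- each $\mathcal X_j$ contains $\emptyset$ and is closed under union;
- for $1\le j<d$ and $U\in\mathcal X_{j+1}$, some $V$ satisfies $f_j(U,V)\in\mathcal X_j$;
- for $U\in\mathcal X_1$, the function $f_0(U,\cdot)$ takes both values $\emptyset$ and $\{\varphi\}$.

Suppose there is a certificate, and take any labelled frame. For $j=d-1,\dots,1$, choose the valuation of $P_j$ so that, at each state, the set of true members of $\Phi_j$ belongs to $\mathcal X_j$. This is possible because the relevant $U$ is a union of members of $\mathcal X_{j+1}$, one for each successor. Finally, use $P_0$ to match the labelling. So $\varphi$ is unconstrained.

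Conversely, suppose that $\varphi$ is not finitely constrained. Build a finite frame with disjoint layers: $S_d$ is a singleton, $S_j$ is a copy of the power set of $S_{j+1}$ for $1\le j<d$, and $S_0$ consists of two copies of the power set of $S_1$. The successors of a set are its elements. Realise a labelling that is 0 on one copy in $S_0$ and 1 on the other. Let $\mathcal X_j$ consist of all unions of sets $\{\psi\in\Phi_j\mid s\models\psi\}$ with $s\in S_j$. Every subset of a layer is the successor set of a state in the preceding layer, so this is a certificate.

Certificates have exponential size and can be checked in exponential time. This proves the equivalence and the upper bound.

*Lower bound.* Succinct 3SAT is NEXPTIME-complete [10]. Write literals as bit strings $a=a_0\dots a_n$, where $a_0$ is the sign. An instance yields a propositional formula $\gamma(a^1,a^2,a^3,z)$ such that $a^1\vee a^2\vee a^3$ is a clause iff $\gamma$ holds for some $z$. Here $z$ holds the clause number and the gate values of the describing circuit.

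Take as parameters the bits of $a,a^1,a^2,a^3,z$, and flags $\mathit{lit},\mathit{neg},m_1,m_2,m_3$. Write $m=m_1\vee m_2\vee m_3$ and $\Box\psi=\mathsf{AX}(\mathit{lit}\to\psi)$. Define
$$\begin{aligned}
c_i&=\textstyle\bigwedge_j\big((a^i_j\to\mathsf{AX}(m_i\to\Box a_j))\wedge(\neg a^i_j\to\mathsf{AX}(m_i\to\Box\neg a_j))\big),\\
T&=\neg\mathit{neg}\wedge\gamma\wedge\textstyle\bigwedge_{i=1}^3(\mathsf{EX}\,m_i\wedge c_i),\\
T'&=\mathit{neg}\wedge\mathsf{AX}\big(m\to(\neg\Box a_0\wedge\neg\Box\neg a_0\wedge\textstyle\bigwedge_{j\ge1}(\Box a_j\vee\Box\neg a_j))\big),\\
\chi&=(T\vee T')\wedge\mathsf{EX}(m\wedge\Box x).
\end{aligned}$$

Suppose the instance has a satisfying assignment. On any $Q$-frame, make $x$ true where the bits $a$ spell a true literal. At a $T$-state some $a^i$ is a true literal, so an $m_i$-successor satisfies $\Box x$. At a $T'$-state, every $m$-successor has $\mathit{lit}$-successors spelling complementary literals, so it violates $\Box x$. Hence $\chi$ coincides with $T$.

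Suppose the instance is unsatisfiable. Build a finite $Q$-frame with

- one $\mathit{lit}$-state for each literal, carrying its bits;
- for each clause, a state carrying bits that satisfy $\gamma$, with three successors flagged $m_1,m_2,m_3$, each leading to the corresponding literal;
- for each variable, a $\mathit{neg}$-state with one $m_1$-successor, which leads to both of its literals.

In every padding, the clause states satisfy $T$, and the variable states satisfy $T'\wedge\neg T$. A solution would make $x$ select a literal from every clause and never two complementary literals, which is impossible. Lemma 18 completes the reduction. ∎

### Specifications and systems

**Proof of Proposition 12.** Let $\theta$ be the global specification. Let $\mathcal A$ be its set of binary symbols, including that of the termination condition if there is one. Take fresh binary symbols $u,v$ and fresh propositions $m,c_1,c_2,c_3$.

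Write $N(s)$ for the set of $u$-successors of $s$. Call $s$ *anchored* if every element of $N(s)$ has exactly one $v$-successor, namely $s$. Call $s$ *proper* if it is anchored and $N(s)$ is closed under $a$-successors for all $a\in\mathcal A$. Define
$$\begin{aligned}
\delta_1&=\langle u\rangle[v]\mathrm{false},\\
\delta_2&=[u]m\wedge\textstyle\bigvee_{a\in\mathcal A}\langle u\rangle\langle a\rangle\neg m,\\
\delta_3&=\textstyle\bigvee_{i=1}^3\Big(c_i\wedge\big(\langle u\rangle\langle v\rangle\neg c_i\vee\bigvee_{a\in\mathcal A}\langle u\rangle\langle a\rangle\langle v\rangle\neg c_i\big)\Big),
\end{aligned}$$
and let $\delta=\delta_1\vee\delta_2\vee\delta_3$. At a proper element $s$, the formula $\delta$ fails under every valuation. For $\delta_1$ and $\delta_2$ this is immediate, and all paths inspected by $\delta_3$ return to $s$.

We claim that every structure has a valuation that makes $\delta$ true at all improper elements simultaneously. Let $m$ be the union of the sets $N(s)$ for anchored $s$. Consider an improper $s$ at which $\delta_1$ and $\delta_2$ fail.

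- If $s$ is not anchored, then, since $\delta_1$ fails, some $uv$-path leads from $s$ to an element $f(s)\ne s$.
- If $s$ is anchored, some $ua$-path leads from $s$ to an element $t\notin N(s)$. Since $[u]m$ holds and $\delta_2$ fails, we have $t\in N(s')$ for some anchored $s'$. Then $s'\ne s$, and a $uav$-path leads from $s$ to $f(s)=s'$.

Consider the undirected graph with edges $\{s,f(s)\}$. Any $n$ vertices span at most $n$ edges, so every non-empty finite subgraph has a vertex of degree at most 2. All finite subgraphs are therefore 3-colourable, and by compactness so is the whole graph. Let $c_1,c_2,c_3$ be the colour classes. Then $\delta_3$ holds wherever $f$ is defined, which proves the claim.

The local specification is
$$\delta\vee[u]\mathrm{false}\vee\theta^u,$$
where $\theta^u$ is obtained from $\theta$ by replacing $\mathsf{some}$ with $\langle u\rangle$. The termination condition is unchanged.

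Given an obstacle for $\theta$, add one element $s$, with $u$-edges to and $v$-edges from all old elements. Then $s$ is proper and $N(s)$ is the old structure. A valuation meeting the local specification would meet $\theta$ on the old structure. So the new structure is an obstacle, and it is finite if the old one is.

Conversely, suppose that $\theta$ has no [finite] obstacle, and take a [finite] structure. Choose $m$ and the $c_i$ as in the claim. The sets $N(s)$ of proper elements are pairwise disjoint, because these elements are anchored. On each non-empty one, choose a valuation that meets the global specification. Make the propositions of that specification false elsewhere. Each such $N(s)$ is closed under $\mathcal A$, so $\theta^u$ holds at $s$. An infinite $e$-path inside $b$ would start and remain in one such $N(s)$, so there is none. ∎

**Proof of Proposition 13.** By Proposition 12, it suffices to construct global specifications. Call a first-order sentence over unary and binary relations *simple* if it is a conjunction of sentences of the following forms:

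- (F1) $\forall x_1\dots\forall x_n\,\beta$, with $\beta$ quantifier-free and equality allowed;
- (F2) $\forall x\exists y\,a(x,y)$;
- (F3) $\forall x\forall x'\exists y\,(l(y,x)\wedge r(y,x'))$.

Let $>$ be a binary symbol. We use the first-order variables also as propositions, and abbreviate
$$\mathsf{inf}(a,y)=\mathsf{some}(y)\wedge\neg\mathsf{some}(y\wedge\neg\langle a\rangle y),$$
$$\mathsf{one}(x)=\mathsf{some}(x)\wedge\neg\mathsf{some}(x\wedge\langle>\rangle x).$$
Note that $\mathsf{inf}(a,y)$ can be met iff there is an infinite $a$-path.

For simple $\alpha$, let $\theta_\alpha$ be the disjunction of $\mathsf{inf}(>,y)$ and one disjunct for each conjunct of $\alpha$:

- For (F1), take $\bigwedge_i\mathsf{one}(x_i)\wedge\neg\beta'$. Here $\beta'$ is obtained by replacing the atoms $x_i=x_j$, $q(x_i)$ and $a(x_i,x_j)$ with $\mathsf{some}(x_i\wedge x_j)$, $\mathsf{some}(x_i\wedge q)$ and $\mathsf{some}(x_i\wedge\langle a\rangle x_j)$.
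- For (F2), take $\mathsf{some}([a]\mathrm{false})$.
- For (F3), take $\mathsf{some}(x)\wedge\mathsf{some}(x')\wedge\neg\mathsf{some}(\langle l\rangle x\wedge\langle r\rangle x')$.

This specification has two properties.

(A) *If $>$ has an infinite path or $\alpha$ fails, then $\theta_\alpha$ can be met.* Indeed, if there is no infinite path, then $>$ is irreflexive, so all singletons satisfy $\mathsf{one}$. We can then use singletons that violate a conjunct of $\alpha$.

(B) *If $>$ is the converse of a strict well-order and $\alpha$ holds, then $\theta_\alpha$ cannot be met.* Indeed, there is no infinite $>$-path, and only singletons satisfy $\mathsf{one}$. Each remaining disjunct would thus exhibit a violation of $\alpha$.

*Finite obstacles.* Finite satisfiability is $\Sigma^0_1$-complete for sentences $\forall x\exists y\forall z\,\beta$, with $\beta$ quantifier-free over unary and binary relations: the Kahr class is a conservative reduction class [2, Chapter 3]. With $a$ and $>$ fresh, such a sentence has a finite model iff the simple sentence
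$$\alpha=\forall x\exists y\,a(x,y)\wedge\forall x\forall y\forall z\,(a(x,y)\to\beta)$$
has one. By (A) and (B), this holds iff $\theta_\alpha$ has a finite obstacle.

*Making sentences simple.* Let $\alpha'$ be a sentence with unary and binary relation symbols and arbitrary function symbols, all of whose models are infinite. We can compute a simple $\alpha$ whose countable models have the same reducts to the relation symbols of $\alpha'$, as follows.

First Skolemise $\alpha'$. Add binary relations $l,r$, with axioms saying that they are total functions and that $z\mapsto(l(z),r(z))$ is a bijection onto the set of all pairs. These axioms are simple, and every countably infinite set carries such functions. Iterated pairing codes tuples by elements. Represent each function symbol by a unary function on codes, and each constant by a constant unary function. Represent these unary functions by binary relations, which (F1) and (F2) can require to be total functions. Finally, name all codes and subterm values by additional universally quantified variables. This puts the Skolemised sentence in the form (F1).

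*Hardness for $\Sigma^1_2$.* By the tree normal form [13, Chapter 16], every $\Sigma^1_2$ set can be written as
$$\{n\mid \exists X\subseteq\mathbb N:\ \mathcal T(n,X)\text{ has no infinite branch}\},$$
where the tree $\mathcal T(n,X)\subseteq\mathbb N^{<\omega}$ is computable uniformly in $n$ and $X$. Treat $X$ as a unary relation symbol. Let $\alpha'$ consist of

- the finitely many axioms of Robinson arithmetic;
- the definition $x>y\leftrightarrow\exists z\,(x=y+\mathrm{succ}(z))$;
- an arithmetical definition of $d$ as the parent-to-child relation on the codes of nodes of $\mathcal T(n,X)$.

In any model, every non-zero element is a successor, and $\mathrm{succ}(x)>x$. So a model without an infinite $>$-path consists only of numerals, and is standard. Let $\alpha$ be the simple version of $\alpha'$. By (A) and (B), the specification $\theta_\alpha\vee\mathsf{inf}(d,y)$ has an obstacle iff $\mathcal T(n,X)$ has no infinite branch for some $X$.

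*Hardness for $\Sigma^1_3$.* The normal form is now
$$\exists X\ \forall Y\in2^\omega\ \exists f\in\mathbb N^\omega:\ (Y,f)\text{ is a branch of }\mathcal T(n,X),$$
where $\mathcal T(n,X)$ is a uniformly computable tree of pairs of sequences of equal length. Let $\alpha'$ contain arithmetic as before, and define three relations on codes:

- $d$ is the parent-to-child relation of the full binary tree;
- $e$ is the parent-to-child relation of $\mathcal T(n,X)$;
- $\pi$ maps each node of $\mathcal T(n,X)$ to its first component.

Take the specification
$$\theta_\alpha\vee\big(\mathsf{inf}(d,y)\wedge\neg\mathsf{some}(\langle\pi\rangle y\wedge\neg b)\big)$$
with termination condition $(e,b)$. Whenever $\theta_\alpha$ can be met, the termination condition can be met as well, by $b=\emptyset$. By (A) and (B), it remains to show the following for standard models: the second disjunct and the termination condition can be met iff some $Y$ is not the first component of a branch.

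Given such a $Y$, let $y$ be its set of prefixes and let $b=\langle\pi\rangle y$. An infinite $e$-path inside $b$ would give a branch $(Y,f)$, so there is none. Conversely, $\mathsf{inf}(d,y)$ implies that $y$ contains all sufficiently long prefixes of some $Y$. A branch $(Y,f)$ would then have a tail inside $b$, contrary to the termination condition. ∎

**Proof of Proposition 15.** Let $\chi$ be the local specification. Let $K_0$ consist of all sets of its unary relation symbols, and let $K_1$ consist of its binary symbols. Consider the subformulas of $\chi$, and also those of $\langle e\rangle b$ if there is a termination condition. For each such $\psi$ take a variable $p_\psi\in P_0$. If $\psi=\langle a\rangle\psi'$, also take $r_\psi\in P_1$.

For $k\in K_0$, the formula $\Gamma_k$ requires that

- $p_\chi$ holds;
- $p_q$ holds iff $q\in k$, for each unary relation symbol $q$;
- the variables $p_\psi$ respect true, ¬ and ∨;
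- $p_\psi\leftrightarrow r_\psi$ holds for each diamond formula $\psi$.

For $a\in K_1$, the formula $\Gamma_a$ requires $r_\psi\leftrightarrow p_{\psi'}$ for each $\psi=\langle a\rangle\psi'$, and $\neg r_\psi$ for all other diamond formulas. The progress clause, if needed, is $\neg p_b\vee\neg r_{\langle e\rangle b}$.

A board with empty side 0 is solved by the empty assignment. Any other board defines a structure on its side 0: the colours give the unary relations, and $a(s,t)$ holds iff $s\to z\to t$ for some vertex $z$ of colour $a$. Every [finite] structure arises from a [finite] board, by subdividing its edges.

By induction on $\psi$, the assignments that satisfy all $\Gamma_k$ correspond to the valuations that make $\chi$ true everywhere, with $p_\psi$ the truth set of $\psi$. Under this correspondence, the progress clause fails on side 0 exactly at the elements satisfying $b\wedge\langle e\rangle b$. On side 1, it fails exactly at the $e$-coloured vertices with a successor in $b$. So it fails throughout some infinite path iff $b$ contains an infinite $e$-path. ∎

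### Encoding systems in CTL

In the next two proofs, $Q$ is a set of parameters that includes the colours. For $c\in Q$, let $\hat c$ be the propositional formula saying that $c$ is the only true parameter. For $i=0,1$, let $I_i=\bigvee_{k\in K_i}\hat k$.

**Proof of Theorem 16.** Let $Q=K\cup\{z_0,z_1\}$. We construct a formula $\chi$ and take $G=Q\cup\{r\wedge\chi\}$, with $r$ fresh. By Proposition 3, $G$ is not [finitely] constrained iff $\chi$ can be made true everywhere on every [finite] $Q$-frame. Any occurrence of true can be replaced by $z_0\vee\neg z_0$.

If $o$ is EX or EU, let $B_i=I_i$. If $o$ is EG, take fresh propositions $g_0,g_1$ and let
$$Z_i=\mathsf{EG}\,\hat z_i,\qquad A_i=I_i\wedge\neg\mathsf{EG}(I_i\vee Z_{1-i}),\qquad B_i=A_i\wedge\neg g_i.$$
Note that every $Z_i$-state starts a maximal path inside $Z_i$. Let $B=B_0\vee B_1$. For $p\in P_i$, define
$$p^\circ=\begin{cases}(B_i\wedge p)\vee(B_{1-i}\wedge\mathsf{EX}(B_i\wedge p))&\text{if }o=\mathsf{EX},\\ \mathsf E[B_{1-i}\ \mathsf U\ (B_i\wedge p)]&\text{if }o=\mathsf{EU},\\ \mathsf{EG}(B_{1-i}\vee(B_i\wedge p)\vee Z_i)&\text{if }o=\mathsf{EG},\end{cases}$$
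and extend $^\circ$ to propositional formulas by substitution. The conjuncts of $\chi$ are:

- (i) $(B\wedge\hat k)\to\Gamma_k^\circ$, for each $k\in K$;
- (ii) $g_i\to\neg\mathsf{EG}(g_i\vee Z_i)$ for $i=0,1$, if $o$ is EG;
- (iii) $\neg\mathsf{EG}(B\wedge\neg C_\infty^\circ)$, if there is a progress clause.

*Suppose some board is unsolvable.* View it as a $Q$-frame. For $i=0,1$, add a state satisfying $\hat z_i$, with a self-loop and with transitions to it from all of side $i$. This frame has no deadlocks, and it is finite if the board is.

Assume that $\chi$ is true everywhere. In the EG case, $A_i$ is exactly side $i$, and (ii) forces $g_i$ to be false there. So in all cases $B_i$ is side $i$, and $p^\circ$ agrees with $p^*$ on the board. Then (i) and (iii) give a solution, which is a contradiction.

*Suppose every [finite] board is solvable,* and take a [finite] $Q$-frame. In the EG case, let $g_i$ consist of the $A_i$-states without a successor in $Z_i$. A maximal path that starts in $g_i$ and stays inside $g_i\vee Z_i$ can never leave $g_i$. It would thus stay inside $I_i$, which $A_i$ forbids. So (ii) holds, and every $B_i$-state has a successor in $Z_i$.

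Form a board on the states satisfying $B$, with their given colours. Put an edge from $s\in B_{1-i}$ to $t\in B_i$ under the following condition:

- for EX, if $s\to t$;
- for EU, if some path from $s$ to $t$ has all its states before $t$ in $B_{1-i}$;
- for EG, if some such path has all its states before $t$ in $B_{1-i}\vee Z_i$.

Choose a solution, and use it as the valuation of $P$. Then $p^\circ$ agrees with $p^*$ on $B$. This is immediate for EX and EU. For EG, a $B_i$-state satisfies $p^\circ$ iff it satisfies $p$, because it has a successor in $Z_i$. From a $B_{1-i}$-state, no maximal path stays inside $B_{1-i}\vee Z_i$. So $p^\circ$ holds there iff a path through that set reaches $B_i\wedge p$. This establishes (i).

For (iii), consider a maximal path inside $B$. By the definition of $A_i$, it has no suffix inside a single $B_i$. So it is infinite and changes sides infinitely often. The first states of its maximal one-sided blocks form an infinite path of the board, and one of them satisfies $C_\infty^\circ$. ∎

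**Proof of Theorem 17.** We construct $\chi$ and $T$ for Lemma 18. Put every $\Gamma_k$ in conjunctive normal form, without tautological clauses. A *test* is a pair $(k,C)$, where $C$ is a clause of $\Gamma_k$. If there is a progress clause, there is also a test $(k,\infty)$ for every $k$, whose clause is $C_\infty$. The parameters are the colours, the tests, and $z_0,z_1,z_2$.

*Sorts of states.* Let $I_2$ be the disjunction of $\hat t$ over all tests $t$. Let $Z_i=\hat z_i$ if $o$ is EU, and $Z_i=\mathsf{EG}\,\hat z_i$ if $o$ is EG. For $i=0,1,2$, define
$$B_i=I_i\wedge\neg\mathsf{EX}(I_i\vee I_2)\wedge\mathsf{EX}\,Z_i\wedge\textstyle\bigwedge_{j\ne i}\neg\mathsf{EX}\,Z_j,$$
and let $B=B_0\vee B_1$. In every $Q$-frame, the $B$-states and the transitions between them form a board. For a test $t$ with first component $k$, let
$$T_t=B_2\wedge\hat t\wedge\mathsf{EX}\,B\wedge\mathsf{AX}(B\to\hat k).$$
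Let $T$ be the disjunction of all $T_t$. For a literal $\ell$, let $T_\ell$ be the disjunction of those $T_t$ whose clause contains $\ell$. Let $T_\infty$ be the disjunction of the $T_{(k,\infty)}$. All these formulas contain only parameters.

*Passing a value to predecessors.* Let $(A,A',Z)$ be one of
$$(B_1,B_0,Z_0),\qquad(B_0,B_1,Z_1),\qquad(T,B,Z_0\vee Z_1).$$
Define
$$\mathsf{pass}(A,A',\psi)=\begin{cases}\mathsf E[A\ \mathsf U\ (A'\wedge\psi)]&\text{if }o=\mathsf{EU},\\(A\vee A')\wedge\mathsf{EG}(A\vee(A'\wedge\psi)\vee Z)&\text{if }o=\mathsf{EG}.\end{cases}$$
In every $Q$-frame, the sets $A$, $A'$ and $Z$ are disjoint. Every $A$-state has a successor, but none in $A$ or $Z$. Every $A'$-state has a successor in $Z$, which in the EG case starts a maximal path inside $Z$. It follows in both cases that $\mathsf{pass}(A,A',\psi)$

- agrees with $\psi$ on $A'$;
- agrees with $\mathsf{EX}(A'\wedge\psi)$ on $A$;
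- is false elsewhere.

*The formula.* For $p\in P_i$, take a fresh copy $\bar p$ and let
$$\xi_p=\mathsf{pass}(B_{1-i},B_i,p),\qquad\xi_{\neg p}=\neg\mathsf{pass}(B_{1-i},B_i,\bar p).$$
On $B$, these agree with $p^*$ and with the complement of $\bar p^*$. With $w$ fresh, define
$$\begin{aligned}
\chi_p&=(\mathsf{pass}(T,B,\xi_p)\vee T_{\neg p})\wedge(\mathsf{pass}(T,B,\xi_{\neg p})\vee T_p)\wedge(B\vee T_p\vee T_{\neg p}),\\
W&=(B\vee T_\infty)\wedge\mathsf{EG}(\mathsf{pass}(T,B,w)\vee Z_2),\\
\chi&=W\vee\textstyle\bigvee_{p\in P}\chi_p.
\end{aligned}$$
If there is no progress clause, omit $W$ and all statements about $w$ below. Each of $p$, $\bar p$ and $w$ occurs once in $\chi$.

A $B$-state is not a deadlock and has no successor in $T$ or $Z_2$. It therefore satisfies $W$ iff it starts an infinite path inside $B\wedge w$. A $T_\infty$-state has a successor in $Z_2$, so it satisfies $W$ iff it satisfies $\mathsf{EX}(B\wedge w)$. Since $T_p$ and $T_{\neg p}$ are disjoint, we obtain the following description of $\chi$.

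- (a) At a $B$-state, $\chi$ holds iff $\xi_p\wedge\xi_{\neg p}$ holds for some $p$, or the state starts an infinite path inside $B\wedge w$.
- (b) At a $T_t$-state, $\chi$ holds iff $\mathsf{EX}(B\wedge\xi_\ell)$ holds for some literal $\ell$ of the clause of $t$, or $t$ has the form $(k,\infty)$ and $\mathsf{EX}(B\wedge w)$ holds.
- (c) At all other states, $\chi$ is false.

*Suppose every [finite] board is solvable,* and take a [finite] $Q$-frame. Solve its board, set $\bar p=p$, and let $w$ consist of the vertices where $C_\infty$ fails. By (a), $\chi$ is false on $B$. A $T_t$-state has a successor in $B$ of the colour named by $t$. That successor satisfies the clause of $t$, or else $t=(k,\infty)$ and the successor satisfies $w$. By (b) and (c), $\chi$ coincides with $T$.

*Suppose some board is unsolvable.* View it as a $Q$-frame. For every vertex $s$ and every test $t$ for its colour, add a state satisfying $\hat t$, with a transition to $s$. For $i=0,1,2$, add a state satisfying $\hat z_i$, with a self-loop and with transitions to it from all $I_i$-states. The result is finite if the board is. In every padding, $B$ is the original board, and every added $\hat t$-state satisfies $T_t$ and has exactly one successor in $B$.

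Assume that $\chi$ coincides with $T$ on some padding, and consider the assignment given by the propositions $p\in P$. By (a), $\xi_{\neg p}$ implies $\neg\xi_p$ on $B$. Hence every literal $\ell$ is true under the assignment wherever $\xi_\ell$ holds. By (b), every vertex of colour $k$ satisfies all clauses of $\Gamma_k$, and every vertex satisfies $C_\infty$ or $w$. By (a), no infinite path stays inside $w$. So the assignment is a solution, which is a contradiction.

Lemma 18 now gives the required formula $\varphi$. To make it false everywhere, make the propositions in the copies of $\tau$ true, and make $r$, $r'$, $w$ and all $p\in P$ false. Then $\chi$ is false outside $T$ by (a) and (c), so (1) is false everywhere. ∎

### The classification and its consequences

**Proof of Theorem 5.** *Upper bounds.* Finite labelled frames can be enumerated and tested, so being finitely constrained is in $\Sigma^0_1$.

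By Proposition 3, $G$ is constrained iff there exist a frame on a subset of $\mathbb N$ and a labelling with $G$, such that every total labelling of the subformulas that obeys the semantic clauses disagrees with it. The clauses for all operators except EG are arithmetical, uniformly in $G$. Without EG, the statement is therefore $\Sigma^1_2$. The clause for EG equates a label with the existence of a maximal path, which is a $\Sigma^1_1$ condition. Obeying all clauses is then $\Delta^1_2$, the universal statement is $\Pi^1_2$, and the whole statement is $\Sigma^1_3$.

*Undecidable entries.* The lower bounds, both countable and finite, follow from Propositions 13 and 15, combined with Theorem 16 for arbitrary sets and Theorem 17 for read-once formulas.

*Decidable entries.* The read-once entries are Theorems 9 and 10. Without temporal operators, $G$ is constrained iff some vector of truth values for its members is produced by no assignment, which is in $\Sigma^p_2$. For hardness, a quantified Boolean sentence $\exists Q\,\forall P\,\neg\chi$ is true iff $Q\cup\{r\wedge\chi\}$ is constrained. ∎

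**Proof of Note 6.** The upper bounds for arbitrary sets are unaffected, and so is the propositional lower bound. The frames built from unsolvable boards in the proof of Theorem 16 have no deadlocks, and neither has the cycle of Theorem 9.

For read-once formulas without EG, repeat the proof of Theorem 9 for frames without deadlocks, using two states with all four transitions. The Boolean cases and the case of EU are unchanged. The value of $\mathsf{EX}\,\psi$ is $\emptyset$ if that of $\psi$ is $\emptyset$, and $D$ otherwise. Since EX preserves constants on frames without deadlocks, the induction goes through. ∎

**Proof of Proposition 7.** If $\{\psi\}$ is unconstrained, then so is $\{\neg\psi\}$. Both formulas are then exact by [12, Theorem 13], which states that the syntactic conditions are necessary when the arguments are unconstrained.

Conversely, take a frame with an unrealisable total labelling, and let $S^1$ and $S^0$ be the sets of states labelled 1 and 0. Add a new state $s$ without predecessors, and close all states.

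Suppose some valuation makes $\psi$ true throughout $S^1$. Give $s$ the successor set $S^0$, and keep only the labels on $S^1$. This model is consistent. Every sound supermodel satisfies $\psi$ somewhere in $S^0$, since it would otherwise realise the original labelling. So the model is a witness for $(s,\mathsf{EX}\,\psi)$, although no successor of $s$ is labelled.

Otherwise, give $s$ the successor set $S^1$, and drop all labels. This model is a witness for $(s,\mathsf{EX}\,\neg\psi)$ without any labelled successor.

If $\psi$ can be made true everywhere on every frame, the first case always applies. ∎

**Proof of Corollary 8.**

1. Apply the second statement of Proposition 7 to the negations of the formulas of Theorem 17, and use Propositions 13 and 15.
2. The constrained formulas in this fragment form a $\Sigma^1_2$-complete set, and the finitely constrained ones form a recursively enumerable subset. The inclusion is therefore strict. A computable size bound would make the subset decidable, contrary to Theorem 5.
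3. Constructibility of a subset of $\mathbb N$ is a $\Sigma^1_2$ property [5, Chapter 25], so the existence of a non-constructible subset is a $\Sigma^1_3$ statement. Apply the reductions of Propositions 13 and 15 and Theorem 17, whose correctness has been proved in ZFC. By the theorems of Gödel and Cohen [5], the statement is independent of ZFC if ZFC is consistent. ∎
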